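# On estimating the central copula subspace when the margins are unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** The central copula subspace consists of the covariate directions that affect the dependence among $q$ responses. It is known to be estimable at the parametric rate if its dimension $d$ is at most three and the conditional margins are known. We let the margins be unknown $s$-smooth functions of unknown projections of dimension at most $D$. For $s\ge2$ and $d<2s$, we construct an estimator with convergence rate $n^{-1/2}+n^{-(2qs+1)/(qD+2)}$. The exponents do not involve the number of covariates, and the covariate density need not be smooth. With at least $2D$ covariates, we show that the parametric rate is attainable if and only if $D\le4s$, and that for two responses the exponent is minimax optimal for every $D$.

## 1 Introduction

Conditional copulas describe how covariates change the dependence between responses after their effect on each single response has been removed. With many covariates, such models are only workable after reducing the dimension. Fermanian and Lopez (2018) did this with a single index inside a parametric copula family. Nagler, Claeskens and Gijbels (2025) introduced the nonparametric *central copula subspace* and estimated it by an adaptive outer product of gradients (OPG) method.

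The main convergence result of Nagler et al. (2025, Theorem 7.1) assumes four derivatives and gives the rate
$$n^{-1/2}+h^4+\ln n/(nh^d),\tag{1.1}$$
where $h$ is a bandwidth and $d$ the dimension of the subspace. This is parametric for $d\le3$. For copulas, the theorem applies when the conditional margins are known. Their Section 7.3 leaves open whether the error from nonparametrically estimated margins can be negligible.

For observed responses there is a large literature. Parametric rates were obtained for $d\le3$ by Hristache et al. (2001) and Xia (2007), and up to a logarithm for $d\le4$ by Dalalyan et al. (2008). Larger $d$ can be handled with higher-order smoothness (Ma and Zhu 2013) or a known covariate density (Yuan et al. 2023). Zhu and Zhu (2009) allowed for an estimated mean when reducing the dimension of a conditional variance. None of these results determines the cost of estimating conditional margins.

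In this paper we determine that cost. With four derivatives, the parametric rate holds for $d\le7$ and unknown marginal subspaces of dimension $D\le16$. For two responses and $D>16$, the minimax exponent is $17/(2D+2)$.

The closest work in technique concerns a constant error variance under a rough design. There, Aronow and Lopatto (2026) found the minimax exponent $2(s+1)/(D+4)$ for $s>1$ and $D>4s$; see also Dobriban et al. (2026) for the upper bound. The threshold $D=4s$ is also familiar from Robins et al. (2008). Our exponent for two responses, $(4s+1)/(2D+2)$, is strictly smaller. The reason is that the margins may depend on different projections, so an observation needs a separate close neighbour for each margin.

Section 2 introduces the model. Section 3 presents the estimator and its convergence rate, and Section 4 the lower bound. All proofs are in the Appendix.

## 2 Notation, definitions and assumptions

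We observe $n$ independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R^q$, $q\ge2$. Let $F_\ell(y\mid x)$ be the conditional margins and $U_\ell=F_\ell(Y_\ell\mid X)$. The conditional copula $C_x$ is the law of $U=(U_1,\dots,U_q)$ given $X=x$. The central copula subspace is the smallest subspace whose orthogonal projector $P_0$ satisfies $C_x=C_{P_0x}$. Its dimension is $d$, with $1\le d<p$. The marginal central subspaces have projectors $P_\ell$ and dimensions $d_\ell\ge1$. Their relative position is arbitrary.

Let $\mathcal D_r=\{x\in\mathbb R^p:|x|\le r\}$. Fix $s\ge2$ and constants $L,L_1,L_2,\dots$. Write $\mathcal H$ for the ball of radius $L$ in the Hölder space of order $s$ on $\mathcal D_2$. For integer $s$ this means Lipschitz derivatives of order $s-1$. Let $\mathcal M_k$ contain those $m\in\mathcal H$ with $m(x)=m(Px)$ for some orthogonal projector $P$ of rank $k$.

Fix a closed cube $\mathcal K\subseteq[0,1]^q$. Let $\mathcal T$ be the set of $C^\infty$ functions on $[0,1]^q$ that vanish outside $\mathcal K$, and put $m_g(x)=\mathrm E\{g(U)\mid X=x\}$. Finally, fix finite sets $\mathcal G\subset\mathcal T$, scaled so that $|g|\le1$, and $\mathcal Y\subset\mathbb R$, both non-empty.

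**Assumptions.**

- **A1** The density of $X$ lies between $1/L$ and $L$ on $\mathcal D_2$ and vanishes elsewhere.
- **A2** $F_\ell(y\mid x)=F_\ell(y\mid P_\ell x)$ is continuous in $y$, and $F_\ell(y\mid\cdot)\in\mathcal H$ for all $y$.
- **A3** On $\mathcal K$, the copula $C_x$ has a density $c(u\mid x)$ with $c(u\mid\cdot)\in\mathcal H$ and $\|c(\cdot\mid x)\|_{C^k(\mathcal K)}\le L_k$, for all $u,x,k$.
- **A4** The $d$th largest eigenvalue of $\sum_{g\in\mathcal G}\int_{\mathcal D_1}\nabla m_g\nabla m_g^\top dx$ is at least $1/L$. So is the $d_\ell$th largest eigenvalue of $\sum_{y\in\mathcal Y}\int_{\mathcal D_1}\nabla_xF_\ell(y\mid x)\nabla_xF_\ell(y\mid x)^\top dx$, for every $\ell$.

Denote this class of distributions by $\mathcal P$. The dimensions and constants are treated as known.

Unbounded designs, such as Gaussian ones, reduce to A1 by discarding observations outside a ball. No derivatives of the covariate density are needed, and no derivatives of $F_\ell$ in $y$. Assumption A4 is the usual rank condition on OPG matrices. If $\mathcal K\subset(0,1)^q$, then A3 covers Gaussian, Student, Clayton and Gumbel copulas whose parameter varies smoothly in a compact subset of the interior of its range. For copulas that are smooth up to the boundary, such as the Frank and FGM families, one can take $\mathcal K=[0,1]^2$ and use Spearman's $g(u)=u_1u_2$.

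## 3 Estimation of the central copula subspace

We split the sample into a fixed number of folds with sizes of order $n$. Every estimator and every iteration below uses new folds. There is one tuning parameter, $\mu\in(0,1]$.

For $B\in\mathbb R^{p\times k}$ with orthonormal columns and orthonormal complement $B_\perp$, write $T=B^\top X$ and $Z=B_\perp^\top X$. In this section, polynomials have degree less than $s$.

### 3.1 Two interpolation estimators

Fix disjoint closed balls $O_1,\dots,O_J$ in the unit ball of $\mathbb R^k$, where $J$ is the dimension of the space of polynomials. Choose them so that interpolation at one point from each ball always has a unique solution. Small balls around any unisolvent set have this property.

Take a subsample of size $n'$ with responses $V_j$, and let $|t|\le1$. Let $H(t)$ be the smallest of the numbers $2^i(n')^{-1/k}\le1/2$, $i\ge0$, for which each set $t+H(t)O_1,\dots,t+H(t)O_J$ contains some $T_j$. Let $\Pi_t$ be the polynomial interpolating the first observation in each set. If no such number exists, put $H(t)=1$ and $\Pi_t=0$.

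Call $t$ *matched* if a separate *partner fold* contains an observation $j$ with $|T_j-t|\le(\mu/n)^{1/k}$. Using the first such $j$, define
$$\mathcal IV(t)=\Pi_t(t),\qquad \mathcal I'V(t)=V_j+\Pi_t(t)-\Pi_t(T_j).$$
The second estimator is only used at matched points. It adapts the corrected close-pair differences of Aronow and Lopatto (2026) and Dobriban et al. (2026).

### 3.2 An adaptive refinement of the OPG estimator

Let $V$ be a vector of responses whose regression function $m$ depends on $k$ indices. Compute a pilot $\tilde m$ by componentwise least squares, using the observations with $X\in\mathcal D_1$. The minimum is taken over a minimal $n^{-s/(2s+k)}$-net of $\mathcal M_k$ in the supremum norm. Initialize $B$ with the leading $k$ eigenvectors of $\int_{\mathcal D_1}\nabla\tilde m\nabla\tilde m^\top dx$, where the columns of $\nabla\tilde m$ are the gradients.

Given $B$, put $\Gamma(t)=B^\top\nabla\tilde m(Bt)$. An update computes
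$$\widehat\Theta=\arg\min_\Theta\sum_{i\in I}\bigl|V_i^\circ-\Gamma(t_i)^\top\Theta^\top Z_i^\circ\bigr|^2\tag{3.1}$$
and replaces $B$ by an orthonormal basis for the column space of $B+B_\perp\widehat\Theta$. This is a regression of residuals on residuals, as in Robinson (1988). We use two versions.

*Marginal update.* The set $I$ contains the observations for which $|T_i|\le1$ and $T_i$ is matched. Put $t_i=T_i$, $V_i^\circ=V_i-\mathcal I'V(T_i)$ and $Z_i^\circ=Z_i-\mathcal I'Z(T_i)$, with the same weights for $V$ and $Z$.

A fixed number of these updates, with $k=d_\ell$ and $V=(1\{Y_\ell\le y\})_{y\in\mathcal Y}$, gives an estimate $\widehat B_\ell$ of the $\ell$th marginal subspace. If $d_\ell=p$, take the identity matrix.

*Copula update.* Here $k=d$. Keep the observations with $X_i\in\mathcal D_1$ for which $\widehat B_\ell^\top X_i$ is matched for every $\ell$, each margin having its own partner fold. Put $N=n\mu^q$ and partition $\mathbb R^d$ into cubes of side $h=(\ln n/N)^{1/d}$. Let $t_i$ be the centre of the cube containing $T_i$.

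For each observation, stack the monomials in $(T_i-t_i)/h$ and the vector $Z_i$. Retain a cube if the Gram matrix of its stacked vectors, divided by $\ln n$, has eigenvalues in $[c_0,1/c_0]$, for a small constant $c_0$. The set $I$ contains the kept observations in retained cubes. The residuals $V_i^\circ,Z_i^\circ$ come from polynomial least squares regression on $T_i$ within each cube.

### 3.3 Pseudo-responses

The copula update needs a substitute for the unobserved $g(U_i)$. Apply $\mathcal I$ and $\mathcal I'$, with $B=\widehat B_\ell$, to the responses $1\{Y_\ell\le y\}$. This gives $\widehat F_\ell(y\mid x)$ and $\widehat F_\ell'(y\mid x)$. The partner folds are those used for matching in the copula update. A third estimator $\tilde F_\ell$ is the average of $\lfloor n^{2s/(2s+D)}\rfloor$ versions of $\widehat F_\ell$, computed on disjoint equal parts of one fold, and truncated to $[0,1]$. Here and below,
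$$D=\max\{4s,d_1,\dots,d_q\}.$$
Evaluating the three estimators at $(Y_i,X_i)$ gives vectors $\widehat U_i$, $\widehat U_i'$ and $\tilde U_i$.

Let $\alpha_{g,\ell}(v,x)=\mathrm E\{\partial_\ell g(U)\mid U_\ell=v,X=x\}$, and let $\hat\alpha_{g,\ell}$ be the series estimator constructed in Lemma A.5. Define
$$\hat g_x(u)=g(u)-\sum_{\ell=1}^q\int_0^1\hat\alpha_{g,\ell}(v,x)\bigl(v-1\{u_\ell\le v\}\bigr)\,dv.$$
This is the first-order correction for an estimated conditional distribution function; see Escanciano and Gazzei (2026). With $\hat g=\hat g_{X_i}$, the pseudo-response is
$$\widehat V_{g,i}=\hat g(\tilde U_i)+\tfrac12\nabla\hat g(\tilde U_i)^\top(\widehat U_i+\widehat U_i'-2\tilde U_i)+\tfrac12(\widehat U_i-\tilde U_i)^\top\nabla^2\hat g(\tilde U_i)(\widehat U_i'-\tilde U_i).\tag{3.2}$$
The estimators $\widehat F_\ell$ and $\widehat F_\ell'$ are inconsistent but have very small bias. Because (3.2) is affine in each of them, their noise averages out. Combining undersmoothed estimators from separate folds follows Newey and Robins (2018).

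We compute the pilot $\tilde m$ from the responses $(g(\tilde U_i))_{g\in\mathcal G}$ and then perform copula updates with $V_i=(\widehat V_{g,i})_{g\in\mathcal G}$. Let $\widehat P=BB^\top$ be the result after a sufficiently large fixed number of updates.

### 3.4 Convergence rate

Define
$$r_n=n^{-\frac{2qs+1}{qD+2}},\qquad \mu_n=n^{-\frac{D-4s}{qD+2}}.$$
The following result is proven in Appendix A.3.

**Theorem 3.1.** *Under A1–A4, the following statements hold uniformly over $\mathcal P$.*

*(i) If $d<2s$ and $\mu=\mu_n$, then $\|\widehat P-P_0\|=O_p(r_n)$. In particular, $\|\widehat P-P_0\|=O_p(n^{-1/2})$ if $\max_\ell d_\ell\le4s$.*

*(ii) For every $d$ and $\epsilon>0$, the estimator with $\mu=1$ can be tuned so that $\|\widehat P-P_0\|=O_p\{n^\epsilon(n^{-s/d}+n^{-2s/D})\}$.*

The rate in (i) balances two terms. Matching in all margins leaves about $n\mu^q$ observations, and it reduces the bias of (3.2) to order $\mu^{1/D}n^{-2s/D}$. Neither $p$ nor the dimension of the joint central subspace enters the exponent.

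**Example 3.1.** Let $s=4$ and $\max_\ell d_\ell\le16$. The rate is $n^{-1/2}$ for $d\le7$ and $n^{-4/d+\epsilon}$ for $d\ge8$. With known margins, (1.1) gives at best $(\ln n/n)^{4/(d+4)}$ for $d\ge4$. Our rate is therefore the same for $d\le3$ and faster for every $d\ge4$, although the margins are estimated.

**Remark 3.1.** Theorem 7.1 of Nagler et al. (2025) also covers observed responses $g(Y)$. If these are bounded, they can be used directly in the copula update, with no matching and $N=n$. Lemmas A.1 and A.4 then give the rate $n^{-1/2}+(\ln n/n)^{s/d}$. This needs only A1, regression functions in $\mathcal H$ with a common $d$-dimensional index space, and the first part of A4.

## 4 The cost of unknown margins

Let $C^\rho$ be the Gaussian copula in which the first two components have correlation $\rho$ and all other correlations vanish. The next result is proven in Appendix A.4.

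**Theorem 4.1.** *Let $d_1=d_2=D>4s$, $p\ge2D$ and $\mathcal K\subset(0,1)^q$. Suppose that $\rho\mapsto\int g\,dC^\rho$ is non-constant for some $g\in\mathcal G$, and that $L,L_1,L_2,\dots$ are sufficiently large. Then, for every $\epsilon>0$,*
$$\liminf_{n\to\infty}\ \inf_{\widehat P}\ \sup_{\mathcal P}\ \Pr\Bigl(\|\widehat P-P_0\|>n^{-\frac{4s+1}{2D+2}-\epsilon}\Bigr)\ge\frac12,$$
*where the infimum is over all estimators.*

The proof only uses Gaussian copulas with Gaussian margins, and it applies already for $d=1$. Since $(4s+1)/(2D+2)<1/2$ for $D>4s$, the condition $\max_\ell d_\ell\le4s$ in Theorem 3.1(i) is sharp for every $q\ge2$.

For $q=2$ and $d<2s$, the two theorems identify the minimax rate up to a factor $n^{o(1)}$. For $q\ge3$ and $D>4s$, they place the exponent between $(2qs+1)/(qD+2)$ and $(4s+1)/(2D+2)$, and we do not close this gap. We make no optimality claim for part (ii) of Theorem 3.1 or for $p<2D$. The estimator is designed to establish the rate, and its finite-sample performance has not been studied.

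## Appendix A Technical proofs

### A.1 Preliminaries

The symbol $\lesssim$ hides constants that depend neither on $n$ nor on the distribution in $\mathcal P$. We condition on quantities computed in earlier iterations. For $\mu\in[\mu_n,1]$, put
$$a=n^{-s/(2s+d)},\qquad e=n^{-s/(2s+D)},\qquad b=n^{-s/D},\qquad b'=\mu^{1/D}b.$$
Comparing exponents gives
$$n^{-1/4}\le b'\le b\le e,\qquad \max\{e^3,(n\mu^q)^{-1/2}\}\le r_n\le bb',\tag{A.1}$$
and $(n\mu^q)^{-1/2}=r_n=bb'$ for $\mu=\mu_n$. In particular, $e^3\le r_n$ is equivalent to $(qs-1)(D-4s)\ge0$.

By A1, uniformly in $B$, the density of $T$ is bounded, and it is bounded away from zero on $|t|\le3/2$. The eigenvalues of $\mathrm{Cov}(Z\mid T=t)$ are bounded away from zero for $|t|\le1$.

**Lemma A.1.** *Let $V$ be a bounded response and $m\in\mathcal M_k$. The least squares pilot satisfies*
$$\mathrm E\int_{\mathcal D_1}(\tilde m-m)^2dx\lesssim n^{-2s/(2s+k)}+\int_{\mathcal D_1}\{\mathrm E(V\mid X=x)-m(x)\}^2dx,$$
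*and $\sup_{\mathcal D_1}|\nabla\tilde m-\nabla m|^{p+4}\lesssim\int_{\mathcal D_1}(\tilde m-m)^2dx$.*

*Proof.* Hölder balls in $k$ variables have $\delta$-entropy $O(\delta^{-k/s})$ (van der Vaart and Wellner 1996, Theorem 2.7.1). Discretizing the index matrix adds $O(\ln(1/\delta))$. For bounded responses and a finite bounded class $\mathcal N$, the expected squared error of least squares is at most twice the best squared error in $\mathcal N$, plus $O\{(1+\ln|\mathcal N|)/n\}$ (Györfi et al. 2002, Theorem 7.1). This gives the first claim.

If the supremum in the second claim equals $\gamma$, some directional derivative of $\tilde m-m$ exceeds $\gamma/2$ on a ball in $\mathcal D_1$ with radius of order $\gamma$, since gradients are Lipschitz. The integral over that ball is at least of order $\gamma^{p+4}$. ∎

**Lemma A.2.** *Both interpolation estimators have the form $\sum_jW_j(t)V_j$, with weights depending only on the $T_j$. Moreover, $\sum_j|W_j(t)|\lesssim1$, $W_j(t)=0$ unless $|T_j-t|\le H(t)$, and $\mathrm EH(t)^\gamma\lesssim(n')^{-\gamma/k}$ for each $\gamma>0$.*

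*Let $m(x)=m(Px)$ have bounded Hölder norm and put $\delta=\|BB^\top-P\|$. For responses $m(X_j)$ and $x\in\mathcal D_2$ with $t=B^\top x$, $|t|\le1$,*
$$|\mathcal Im(t)-m(x)|\lesssim H(t)^s+\delta,\qquad|\mathcal I'm(t)-m(x)|\lesssim(\mu/n)^{1/k}H(t)^{s-1}+\delta.$$

*Proof.* By compactness, the rescaled Lagrange polynomials and their gradients are uniformly bounded. A scale $H\le1/2$ fails with probability at most $J\exp(-cn'H^k)$ for some $c>0$. Summing over scales gives the moment bound.

Replacing $m(x)$ by $\phi(B^\top x)$, where $\phi(t)=m(Bt)$, costs $O(\delta)$. If $H=1$, the bounds follow because $\phi$ is bounded and Lipschitz. Otherwise, both estimators reproduce the Taylor polynomial of $\phi$ at $t$. The interpolant of the Taylor remainder has size $O(H^s)$ and gradient $O(H^{s-1})$ within distance $H$ of $t$. The remainder at the partner is $O\{(\mu/n)^{s/k}\}$. Since $(\mu/n)^{1/k}\le H$, both bounds follow. ∎

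Consider $r\le q$ index matrices $B_\ell$, each with its own interpolation and partner folds. For $X_i$ in a further fold, let $S_i$ indicate that all $B_\ell^\top X_i$ lie in the unit ball and are matched. Put $N=n\mu^r$.

**Lemma A.3.** *(i) $\Pr(S_i=1\mid X_i)\asymp\mu^r$ if all $|B_\ell^\top X_i|\le1$.*

*(ii) $\mathrm{Var}\{\sum_iS_i\phi(X_i)\}\lesssim N\,\mathrm E|\phi(X)|$ if $|\phi|\lesssim1$.*

*(iii) For either interpolation estimator, $\mathrm E\sum_j\{\sum_iS_i|W_j(B_\ell^\top X_i)|\}^2\lesssim N$.*

*Proof.* Each matching ball has probability of order $\mu/n$, which gives (i).

For (ii), we may assume $\phi\ge0$. The events that two disjoint balls are occupied are negatively correlated, because $1-u-v\le(1-u)(1-v)$. Given $X_i$ and $S_i$, the matching balls of another point $X_{i'}$ meet those of $X_i$ with probability $O(1/n)$. Each covariance is thus at most a constant times $n^{-1}\mathrm E\{S_i\phi(X_i)\}$, and (ii) follows from (i).

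For (iii), write $T_i=B_\ell^\top X_i$ and $H_i=H(T_i)$. The sum $\sum_j|W_j(T_i)W_j(T_{i'})|$ is bounded, and it vanishes unless $|T_i-T_{i'}|\le2\max(H_i,H_{i'})$. By symmetry, the expectation in (iii) is at most a constant times
$$\mathrm E\sum_iS_i\,\#\{i':|T_{i'}-T_i|\le2H_i\}\lesssim\sum_i\mathrm E\{S_i(1+nH_i^k)\}.$$
This is $O(N)$, since $S_i$ and $H_i$ are independent given $X_i$. ∎

### A.2 Approximation of the updates and pseudo-responses

**Lemma A.4.** *Let $m(x)=m(Px)$ have components in $\mathcal H$ and satisfy the rank condition in A4. Suppose that $\delta=\|BB^\top-P\|$ and $\gamma=\sup_{\mathcal D_1}\|\nabla\tilde m-\nabla m\|$ tend to zero.*

*(i) The error after a marginal update is $O_p\{b'+\delta(\delta+\gamma+n^{-1/D})\}$.*

*(ii) The error after a copula update is*
$$O_p\Bigl\{h^s+\delta(\delta+\gamma+h)+N^{-1}\Bigl|\sum_{i\in I}w_i\{V_i-m(X_i)\}\Bigr|\Bigr\},$$
*where the $w_i$ are bounded matrices determined by $B$, $\tilde m$ and the covariates.*

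*Proof.* The range of $P$ is spanned by $B+B_\perp\Theta_0$ with $\|\Theta_0\|\lesssim\delta$, and the new error is $O(\|\widehat\Theta-\Theta_0\|)$. The gradients of $m$ lie in this range, so $B_\perp^\top\nabla m=\Theta_0B^\top\nabla m$. Since $|P(X-BT)|\le2\delta$, Taylor's formula gives, for $|t|\le1$,
$$m(X)=m(BT)+\Gamma(t)^\top\Theta_0^\top Z+O\{\delta(\delta+\gamma+|T-t|)\}.\tag{A.2}$$
Also $\Gamma(B^\top x)=B^\top\nabla m(x)+o(1)$ on $\mathcal D_1$. By A4 and boundedness of $\Gamma$, there is a constant $\varrho<1$ with
$$\lambda_{\min}\Bigl(\int_{|t|\le\varrho}\Gamma(t)\Gamma(t)^\top dt\Bigr)\gtrsim1.\tag{A.3}$$

(i) Here $N=n\mu$. Given the $T_i$ and the other folds, the $Z_i^\circ$ are independent and bounded, with covariance matrices bounded below. Hence, uniformly in $\|\Theta\|=1$,
$$\sum_{i\in I}|\Gamma(T_i)^\top\Theta^\top Z_i^\circ|^2\gtrsim\sum_{i\in I}\|\Theta\Gamma(T_i)\|_F^2-O_p(N^{1/2}).$$
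By Lemma A.3(i)–(ii) and (A.3), this is at least of order $N$ with probability tending to one.

Put $\varepsilon=V-m(X)$. By (A.2) and Lemma A.2 applied to $x\mapsto m(BB^\top x)$,
$$V_i^\circ-\Gamma(T_i)^\top\Theta_0^\top Z_i^\circ=\varepsilon_i-\mathcal I'\varepsilon(T_i)+O\{(\mu/n)^{1/k}H_i^{s-1}+\delta(\delta+\gamma+H_i)\}.$$
Insert this into the normal equations of (3.1). Given all covariates, the errors are independent and centred. By Lemma A.3(iii) they contribute $O_p(N^{-1/2})$ to $\widehat\Theta-\Theta_0$, and $N^{-1/2}\le b'$ by (A.1). The remainder gives the stated order, by the moment bounds for $H_i$ and $k\le D$.

(ii) Consider the cubes that meet $\{|t|\le\varrho\}$. By A1 and Lemma A.3(i), their expected normalized Gram matrices have eigenvalues in $[2c_0,1/(2c_0)]$ if $c_0$ is small. The entries have variance $O(1/\ln n)$ by Lemma A.3(ii). So all but a fraction $o_p(1)$ of these cubes are retained.

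In a retained cube the $Z_i^\circ$ are bounded, and $\sum_i(v^\top Z_i^\circ)^2\ge c_0|v|^2\ln n$ for all $v$. By (A.3) and a Riemann sum, the smallest eigenvalue of the normal matrix of (3.1) is again at least of order $N$.

Within a cube, $\Gamma(t_i)$ is constant and $Z^\circ$ is orthogonal to polynomials. In the normal equations we may therefore replace $V_i^\circ-\Gamma(t_i)^\top\Theta_0^\top Z_i^\circ$ by $V_i-\Gamma(t_i)^\top\Theta_0^\top Z_i$ minus any polynomial in $T_i$. Choose the Taylor polynomial of $t\mapsto m(Bt)$ at the centre and apply (A.2). Since $|I|=O_p(N)$, the claim follows. ∎

For the rest of this subsection, condition on matrices $\widehat B_\ell$ with $\|\widehat B_\ell\widehat B_\ell^\top-P_\ell\|\lesssim b'$. Before truncation, $\tilde F_\ell$ averages about $e^{-2}$ independent bounded terms. By Lemma A.2, each has bias $O\{(ne^2)^{-s/D}+b'\}=O(e)$. Hoeffding's inequality yields, for each $k$,
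$$\sup_{y\in\mathbb R,\,x\in\mathcal D_1}\mathrm E|\tilde F_\ell(y\mid x)-F_\ell(y\mid x)|^k\lesssim e^k.\tag{A.4}$$

Put $\eta(x)=\max_\ell\sup_v|\hat\alpha_{g,\ell}(v,x)-\alpha_{g,\ell}(v,x)|$. Given $X=x$, the variable $U_\ell$ is uniform and determines $Y_\ell$ almost surely. Also $\partial_\ell\hat g_x(u)=\partial_\ell g(u)-\hat\alpha_{g,\ell}(u_\ell,x)$. For fixed $\hat\alpha$ and every bounded function $\beta$, it follows that
$$\mathrm E\{\hat g_x(U)\mid X=x\}=m_g(x),\qquad\bigl|\mathrm E\{\partial_\ell\hat g_x(U)\beta(Y_\ell)\mid X=x\}\bigr|\le\eta(x)\,\mathrm E\{|\beta(Y_\ell)|\mid X=x\}.\tag{A.5}$$

**Lemma A.5.** *For $\epsilon>0$ and $r\in\{0,1,2\}$ there is $k$ with the following property. For every $g\in\mathcal T$ with $\|g\|_{C^k}\le1$, a fixed number of folds yields estimators such that*
$$\sup_{x\in\mathcal D_1}\|\hat\alpha_{g,\ell}(\cdot,x)\|_{C^2}\lesssim1,\qquad\mathrm E\int_{\mathcal D_1}\eta(x)^2dx\lesssim n^\epsilon(a+e^r)^2.$$

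In (3.2) we use $r=2$, after rescaling $g$.

*Proof.* For $r=0$ take $\hat\alpha=0$. Suppose the claim holds for some $r\le1$, with $\epsilon/2$ and $k_0\ge3$ in place of $\epsilon$ and $k$.

Let $\phi_j$ be the orthonormal Legendre polynomials on $[0,1]$. Markov's polynomial inequality gives $\|\phi_j\|_{C^i}\lesssim(1+j)^{2i+1}$. Integration by parts with the Legendre operator gives $|\int f\phi_j|\lesssim(1+j)^{-2i}\|f\|_{C^{2i}}$. By A3, $\|\alpha_{g,\ell}(\cdot,x)\|_{C^{k-1}}\lesssim1$, and its Legendre coefficients are
$$\alpha_j(x)=\mathrm E\{\partial_\ell g(U)\phi_j(U_\ell)\mid X=x\}.$$

Let $J_n=n^{\epsilon'}$ and $k>k_0$. For $j\le J_n$, divide $\partial_\ell g(u)\phi_j(u_\ell)$ by a constant multiple of $J_n^{2k_0+1}$ to obtain $g_j\in\mathcal T$ with $\|g_j\|_{C^{k_0}}\le1$. Then $m_{g_j}\in\mathcal M_d$ by A3. Form the corrected function $\hat g_{j,x}$ from the induction hypothesis, using the same folds for all $j$. With a new $\tilde F$, apply Lemma A.1 to the bounded response $\hat g_{j,X}(\tilde U)$.

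By Taylor's formula, (A.4), (A.5) and independence of the folds, the expected integrated squared bias of this response is $O\{n^{\epsilon/2}(a+e^r)^2e^2+e^4\}$. So $m_{g_j}$ is estimated with mean integrated squared error $O\{n^{\epsilon/2}(a+e^{r+1})^2\}$.

Undo the scaling to get $\hat\alpha_j$. Truncate it at the bound $|\alpha_j|\le C(1+j)^{-8}$, valid for $k\ge9$, and put $\hat\alpha_{g,\ell}=\sum_{j\le J_n}\hat\alpha_j\phi_j$. Truncation ensures the $C^2$ bound and does not increase the errors. Rescaling and summation multiply the squared error by $O(J_n^{4k_0+6})$, which is $O(n^{\epsilon/2})$ for small $\epsilon'$. Finally, take $k$ so large that the tail of the series is $O(1/n)$. ∎

**Lemma A.6.** *For the weights in Lemma A.4(ii),*
$$N^{-1}\mathrm E\Bigl|\sum_{i\in I}w_i\{\widehat V_i-m(X_i)\}\Bigr|\lesssim N^{-1/2}+bb'+e^3+n^\epsilon b(a+e^2),$$
*where $\widehat V_i=(\widehat V_{g,i})_{g\in\mathcal G}$ and $m=(m_g)_{g\in\mathcal G}$.*

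*Proof.* It suffices to treat one $g$ and scalar weights. Averaging $\widehat U_i$ and $\widehat U_i'$ over the responses in their training folds gives vectors $U_i+\beta_i$ and $U_i+\beta_i'$. The $\ell$th components of $\beta_i,\beta_i'$ depend only on $Y_{i\ell}$ and the covariates. By Lemma A.2, $|\beta_i|\le b_i$ and $|\beta_i'|\le b_i'$, where $b_i,b_i'$ depend only on $X_i$ and the covariates in the interpolation folds. Given $X_i$, these bounds are independent of $S_i$, and their $k$th moments are $O(b^k)$ and $O(b'^k)$.

Replace the $2q$ components of $\widehat U_i,\widehat U_i'$ by their averages, one at a time. Expression (3.2) is affine in each component, with bounded coefficients. Each replacement therefore changes $\sum_iw_i\widehat V_{g,i}$ by a sum over training observations $j$ of conditionally independent centred terms of size $O(\sum_iS_i|W_j(\widehat B_\ell^\top X_i)|)$. By Lemma A.3(iii), the total change is $O(N^{1/2})$ in $L^2$. Call the resulting pseudo-response $\bar V_i$.

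If $\hat g$ is a quadratic polynomial, the value of (3.2) does not depend on the expansion point $\tilde U_i$. Apply this to the quadratic Taylor polynomial of $\hat g$ at $U_i$. As $\|\hat g\|_{C^3}\lesssim1$, we get
$$\bar V_i=\hat g(U_i)+\tfrac12\nabla\hat g(U_i)^\top(\beta_i+\beta_i')+\tfrac12\beta_i^\top\nabla^2\hat g(U_i)\beta_i'+O(|\tilde U_i-U_i|^3+b_i^3+b_i'^3).$$

Let $\mathcal F$ be generated by all covariates and the folds used for $\tilde F$ and $\hat\alpha$. Given $\mathcal F$, the $\bar V_i$ are independent and bounded, so centring them costs another $O(N^{1/2})$. By (A.5),
$$|\mathrm E(\bar V_i\mid\mathcal F)-m_g(X_i)|\lesssim\eta(X_i)(b_i+b_i')+b_ib_i'+\mathrm E(|\tilde U_i-U_i|^3\mid\mathcal F)+b_i^3+b_i'^3.$$
The right-hand side is independent of $S_i$ given $X_i$. Multiply by $S_i1\{X_i\in\mathcal D_1\}$ and take expectations. Lemma A.3(i), (A.4), Lemma A.5 and the Cauchy–Schwarz inequality give the claim. ∎

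### A.3 Proof of Theorem 3.1

For each margin, Lemma A.1 gives $\gamma=O_p(n^{-c})$ for some $c>0$. By the eigenvalue gap in A4, the initial subspace error has the same order. By Lemma A.4(i), each update turns an error $\delta$ into $O_p(b'+n^{-c'}\delta)$, for a fixed $c'>0$. After finitely many updates, $\|\widehat B_\ell\widehat B_\ell^\top-P_\ell\|=O_p(b')$. We may thus condition as in Appendix A.2.

By (A.4), the responses $g(\tilde U)$ have integrated squared bias $O_p(e^2)$. Hence the copula pilot and its initial subspace also converge at a polynomial rate. Iterating Lemmas A.4(ii) and A.6 finitely often, and using (A.1), gives
$$\|\widehat P-P_0\|=O_p\bigl\{(\ln n/N)^{s/d}+bb'+n^\epsilon b(a+e^2)\bigr\}.$$
For small $\epsilon$ we have $n^\epsilon b\le e$, so that $n^\epsilon be^2\le e^3\le bb'$.

In case (i), $N=r_n^{-2}$ and $s/d>1/2$, so the first term is $o(r_n)$. Also $n^\epsilon a\le n^{-1/4}\le b'$ for small $\epsilon$, and $bb'=r_n$.

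In case (ii), $N=n$ and $b'=b$. The claim follows from $ab\le a^2+b^2$, $a^2\le\max(n^{-1/2},n^{-s/d})$ and $n^{-1/2}\le b^2$. ∎

### A.4 Proof of Theorem 4.1

We construct two priors with different central copula subspaces whose data distributions are asymptotically indistinguishable. From Aronow and Lopatto (2026) we borrow the general plan: sparse cells, matching of design-weighted moments through product representations, and reweighting of the prior to normalize the design. The additional step is to pass the required perturbation back and forth between the two margins along a tree of neighbouring observations. The moments are realized by an argument of Erdős, Lovász and Spencer (1979).

Fix $\eta>0$ and integers $K>1/\eta$ and $l_0\ge1$. In this subsection,
$$h=n^{-(1+\eta)/D},\quad\lambda=n^{-\frac{D-4s}{D(2D+2)}},\quad\kappa=\lambda^{1/l_0},\quad A=\kappa h^s,\quad\Delta=\lambda A^2\kappa^{2K+1}.$$
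Fix an integer $M$ with $\kappa^M\le1/n$. Constants may depend on $\eta,K,l_0,M$. Direct calculation gives
$$\Delta=n^{-\frac{4s+1}{2D+2}}\,n^{-2s\eta/D}\kappa^{2K+3},\qquad n\lambda^{2D}\Delta^2\le\kappa^2.\tag{A.6}$$

#### A Gaussian submodel

Let $T_1=(X_1,\dots,X_D)$ and $T_2=(X_{D+1},\dots,X_{2D})$. For $\ell=1,2$, partition the values of $T_\ell$ into cubes of side $h$, using each of the shifts in $\{0,h/2\}^D$. This gives $2^{D+1}$ *grids*. The elements of the grids for $T_\ell$ are called *$\ell$-cells*.

For $x$ in a cell $Q$, let $t_Q(x)\in[0,1)^D$ be its rescaled position. Each $x$ has exactly one *home $\ell$-cell*, in which $t_Q(x)\in[1/4,3/4)^D$. Let $0\le\psi\le1$ be smooth, supported in $(0,1)^D$ and equal to one on $[1/4,3/4]^D$.

For coefficients $\theta=(\theta_{Q\beta},\theta'_{Q\beta})$ in $[-1,1]$, with multi-indices $|\beta|\le K$, define
$$\gamma_\ell(x)=A\sum_{Q,\beta}\theta_{Q\beta}\,\psi(t_Q)\,t_Q^\beta,\qquad v_\ell(x)=1+A\sum_{Q,\beta}\theta'_{Q\beta}\,\psi(t_Q)^2\,t_Q^\beta,$$
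where $Q$ runs over the $\ell$-cells containing $x$. For $\tau\in[0,1]$, let $(Y_1,Y_2)$ given $X=x$ be normal, with means $|T_\ell|^2+\gamma_\ell(x)$, variances $v_\ell(x)$ and correlation
$$\rho_\tau(x)=\exp\Bigl(x_1+\tau\Delta x_p+\sum_{j=2}^dx_j^2-7\Bigr).$$
For $\ell\ge3$, let $Y_\ell$ be $\sum_{j\le d_\ell}X_j^2$ plus independent standard normal noise. These responses carry no information and are ignored below.

The Hölder norms of $\gamma_\ell$ and $v_\ell-1$ are $O(\kappa)$, and $\rho_\tau$ stays in a compact subset of $(0,1)$. The map $\rho\mapsto\int g\,dC^\rho$ is analytic, so for the $g$ in the theorem its derivative has isolated zeros. Hence A2–A4 hold for large $n$, with constants that do not depend on $\eta,K,l_0,M$. The central copula subspace is spanned by $\mathbf e_1+\tau\Delta\mathbf e_p,\mathbf e_2,\dots,\mathbf e_d$. Its projectors for $\tau=0$ and $\tau=1$ are at distance $\Delta/(1+\Delta^2)^{1/2}$.

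#### The geometry of the sample

Call two design points $\ell$-neighbours if they share an $\ell$-cell. The connected classes of this relation are *$\ell$-clusters*. The connected classes of both relations together are *components*. The *pattern* $G$ of a component $\mathbf x=(x_1,\dots,x_r)$ records, for each grid, the partition of $\{1,\dots,r\}$ into cells.

Form the multigraph whose vertices are the clusters and whose edges are the points, each point joining its two clusters. Call $G$ *acyclic* if this is a tree. Let $\mathcal E$ be the event that all components are acyclic and have at most $K$ points.

Suppose that the design density is bounded by a fixed constant. Counting spanning trees shows that a component with more than $K$ points occurs with probability $O\{n(nh^D)^K\}$. A given set of $r$ points forms $k$ clusters with probability $O(h^{D(2r-k)})$, and a cycle forces $k\le r$. Therefore
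$$\Pr(\mathcal E^c)\lesssim n(nh^D)^K+\sum_{r=2}^K(nh^D)^r\to0.\tag{A.7}$$

In an acyclic component, define the *branch* $(i,\ell)$ recursively. The children of $i$ are the other points $j$ in its home $\ell$-cell $Q$, and below each child we attach the branch $(j,3-\ell)$. Give $j$ the displacement $w_j=t_Q(x_i)-t_Q(x_j)$. The recursion follows non-backtracking paths in a tree. It thus terminates, and the two branches at $i$ are trees that share only $i$.

Let $\chi$ be smooth, radial and non-increasing, equal to one for $|w|\le\sqrt D$ and to zero for $|w|\ge2\sqrt D$. The functions $\chi_l(w)=\chi(w/\kappa^l)-\chi(w/\kappa^{l+1})$, $l\ge0$, form a partition of unity on $0<|w|\le\sqrt D$. With $j$ ranging over the non-root points of the branch $(i,\ell)$, put
$$\sigma_{i\ell}=\sum_{(l_j):\,\sum_jl_j\le l_0}\ \prod_j\chi_{l_j}(w_j)\in[0,1],\qquad\zeta_i=(1-\sigma_{i1})(1-\sigma_{i2}).$$
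A branch without children has $\sigma_{i\ell}=1$.

If $\zeta_i>0$, then $\prod_j|w_j|\lesssim\lambda$ in both branches. Thus $\zeta_i\lesssim\lambda^{2D'}\prod_j|w_j|^{-D'}$, with the product over both branches and $D'=D-1/(2l_0)$. Sum over the finitely many tree shapes and the choices of sample points, and integrate from the leaves. Each non-root point contributes a factor $O(nh^D\int_{|w|\le\sqrt D}|w|^{-D'}dw)=O(1)$. Hence
$$\mathrm E\Bigl(1_{\mathcal E}\sum_{i=1}^n\zeta_i\Bigr)\lesssim n\lambda^{2D}/\kappa.\tag{A.8}$$

#### Exchanging correlation for marginal perturbations

Fix a pattern. Say that a function of $\mathbf x$ has *cost* at most $C$ if it is a sum of a bounded number of terms
$$C'\prod_Q\mathrm E\prod_{i\in Q}\xi_{Q,i}(x_i),\qquad|C'|\le C.\tag{A.9}$$
Here $Q$ runs over the cells of the pattern, and $(\xi_{Q,i})_{i\in Q}$ is a family of random functions from $\mathbb R^p$ to $[-1,1]$.

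Costs multiply under products, by taking independent families. A bounded function of a single point has bounded cost. A real function of the displacements within one cell has cost at most a constant times the $L^1$ norm of its Fourier transform. To see this, write it as a multiple of $\mathrm E\cos\{\varphi+\sum_i\omega_i^\top t_Q(x_i)\}$, with random phase and frequencies, and expand the cosine.

Let $\Phi_\tau(\theta)$ be the conditional density of the responses in a component. Let $\mathcal R_i=\rho_i\,\partial/\partial\rho_i$ act on the correlation of observation $i$. Then $\partial_\tau\Phi_\tau=\Delta\sum_ix_{ip}\mathcal R_i\Phi_\tau$.

**Lemma A.7.** *For every acyclic pattern with at most $K$ points there is an operator*
$$\mathcal L=\sum_mu_m(\mathbf x)\,\theta^{\mathbf k_m}\partial_\theta^{\mathbf k_m'},\qquad1\le|\mathbf k_m'|\le2,$$
*that depends neither on $\tau$ nor on the responses and has the following properties. The number of terms does not depend on $n$. Each $u_m$ has the form (A.9) with constant $C_m=O(\kappa^{K+1})$. For almost all $\mathbf x$ with this pattern, the functions*
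$$\partial_\tau\Phi_\tau\qquad\text{and}\qquad\mathcal L\Phi_\tau+\Delta\sum_ix_{ip}\zeta_i\mathcal R_i\Phi_\tau$$
*have the same Taylor coefficients at $\theta=0$ up to degree $M$.*

*Proof.* A bivariate normal density $\varphi$ with covariance matrix $\Sigma$ satisfies $2\partial_{\Sigma_{\ell\ell}}\varphi=\partial_{\gamma_\ell}^2\varphi$. Since $\Sigma_{12}=\rho(v_1v_2)^{1/2}$, in terms of means, variances and correlation this reads
$$(2\partial_{v_\ell}-\partial_{\gamma_\ell}^2)\varphi=v_\ell^{-1}\rho\,\partial_\rho\varphi,\qquad\ell=1,2.\tag{A.10}$$

Let $Q$ be the home $\ell$-cell of $i$ and write $t_j=t_Q(x_j)$ for $j\in Q$. For a unit vector $z$, define the Bezoutian
$$R_z(t,t')=\frac{\prod_{j\in Q}z^\top(t-t_j)-\prod_{j\in Q}z^\top(t'-t_j)}{z^\top(t-t')}.$$
It is a polynomial in $z,t,t'$ and the $t_j$, of degree less than $K$ in $(t,t')$. It satisfies $R_z(t_j,t_{j'})=0$ for $j\ne j'$, and $R_z(t_i,t_i)=\Pi(z):=\prod_{j\in Q\setminus\{i\}}z^\top w_j$. Integrating over the unit sphere, put
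$$R(t,t')=\frac{\int R_z(t,t')\Pi(z)\,dz}{\int\Pi(z)^2dz}=\sum_{\beta,\beta'}R_{\beta\beta'}t^\beta t'^{\beta'}.$$
Then $R(t_i,t_i)=1$ and $R(t_j,t_{j'})=0$ for $j\ne j'$. Each $R_{\beta\beta'}$ is a finite sum of monomials in the $t_j$ times functions
$$\Psi(w)=\int z^{\beta''}\Pi(z)\,dz\Big/\int\Pi(z)^2dz.$$
These are smooth where all $w_j\ne0$, and positively homogeneous of degree $-1$ in each $w_j$.

Define
$$\mathcal N_{i\ell}=\sum_{\beta,\beta'}R_{\beta\beta'}\Bigl(\frac2A\frac{\partial}{\partial\theta'_{Q,\beta+\beta'}}-\frac1{A^2}\frac{\partial^2}{\partial\theta_{Q\beta}\,\partial\theta_{Q\beta'}}\Bigr).$$
When the chain rule is applied to $\mathcal N_{i\ell}\Phi_\tau$, all terms involving two different observations vanish. By (A.10),
$$\mathcal N_{i\ell}\Phi_\tau=\sum_{j\in Q}\frac{\psi(t_j)^2R(t_j,t_j)}{v_\ell(x_j)}\,\mathcal R_j\Phi_\tau.$$
We cancel the terms $j\ne i$ through the other margin, by setting
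$$\mathcal L_{i\ell}=v_\ell(x_i)\Bigl\{\mathcal N_{i\ell}-\sum_{j\in Q\setminus\{i\}}\frac{\psi(t_j)^2R(t_j,t_j)}{v_\ell(x_j)}\,\mathcal L_{j,3-\ell}\Bigr\}.$$
Since $\psi(t_i)=1$, induction from the leaves of the branch gives $\mathcal L_{i\ell}\Phi_\tau=\mathcal R_i\Phi_\tau$. Now take
$$\mathcal L=\Delta\sum_ix_{ip}\bigl\{\sigma_{i1}\mathcal L_{i1}+(1-\sigma_{i1})\sigma_{i2}\mathcal L_{i2}\bigr\},$$
and replace its coefficients by their Taylor polynomials of degree $M$ in $\theta$. This proves the identity.

It remains to bound the costs. The choice of home cells is a finite sum of products of one-point indicators. The Taylor coefficients of $v_\ell(x_j)^{\pm1}$ are bounded one-point functions. Each $\chi_l(w_j)$ has bounded cost, since the $L^1$ norm of the Fourier transform is invariant under dilation. So each $\sigma_{i\ell}$ has bounded cost.

Split $\Psi(w)\prod_j\chi_{l_j}(w_j)$ by smooth dyadic partitions into pieces with $|w_j|\asymp2^{-k_j}\gtrsim\kappa^{l_j+1}$. After rescaling each $w_j$, such a piece equals $\prod_j2^{k_j}$ times a function with fixed compact support and uniformly bounded derivatives. Summing the Fourier norms gives cost $O(\prod_j\kappa^{-l_j-1})$.

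When the recursion is unrolled, each displacement occurs in at most one factor $\Psi$ of any term. Since $\sum_jl_j\le l_0$, the coefficients of $\sigma_{i\ell}\mathcal L_{i\ell}$ have cost $O(A^{-2}\lambda^{-1}\kappa^{-K})$. Multiplication by $\Delta$ gives $O(\kappa^{K+1})$. ∎

#### Priors with prescribed moments

Fix a finite set of *colours* $J$. A *scheme* assigns independent random types from a finite set to the cells, with one type distribution for each grid. The coefficients $\theta$ of a cell are functions of its grid and type, with values in $[-1,1]$. For each colour, the scheme also specifies a function $f_J(\omega(x))\in[3/4,5/4]$, where $\omega(x)$ lists the types of the cells containing $x$. The *moment array* of the scheme is
$$\Lambda(G,\mathbf J,\mathbf k)=\mathrm E\Bigl\{\theta^{\mathbf k}\prod_{i=1}^rf_{J_i}(\omega(x_i))\Bigr\}.$$
Here $G$ is any pattern of a component with $r\le K$ points, and $\mathbf k$ is a multi-index on the coefficients of its cells with $|\mathbf k|\le M$. The array belongs to the finite-dimensional space $\mathcal V$ of arrays that are invariant under relabelling of the points. Nothing in this definition depends on $n$.

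**Lemma A.8.** *The set of moment arrays has an interior point $\Lambda_0$ in $\mathcal V$.*

*Proof.* First allow arbitrary real type weights, coefficients and values of $f_J$. Take one array entry for each isomorphism class of $(G,\mathbf J,\mathbf k)$, and add the total weight of each grid as a further coordinate. All these coordinates are polynomials in the parameters without constant term.

With sufficiently many types they are linearly independent. Indeed, assigning distinct types to the cells produces a monomial that is square-free in the weights, and this monomial determines $(G,\mathbf J,\mathbf k)$ up to isomorphism. Consequently, the images of the Jacobian at finitely many parameter points span the whole coordinate space.

Take the disjoint union of the corresponding type sets and put $f_J=0$ on mixed tuples. Since the patterns are connected, the coordinates add. The Jacobian at this combined point is therefore surjective. One of its maximal minors is then a non-zero polynomial. So it is also non-zero at some point with positive weights, coefficients in $(-1,1)$ and $f_J\in(3/4,5/4)$.

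Normalizing the weights of each grid multiplies the coordinates by non-zero constants and preserves surjectivity. The submersion theorem, restricted to total weights one, completes the proof. ∎

Number the terms $u_m$ in Lemma A.7 consecutively over all acyclic patterns. For every $m$ and every cell $Q$ of its pattern, attach $M$ independent copies of the family $(\xi_{Q,i})_{i\in Q}$ to each actual cell of the same grid. All these families are independent of each other and of the types.

For $\iota=(\nu,m,i)$ with $\nu\le M$, let $\xi_\iota(x)$ be the product of $\xi_{Q,i}(x)$ over the pattern cells $Q\ni i$. In each factor we use the $\nu$th copy attached to the actual cell containing $x$. If $\mathbf x$ has the pattern of $m$, then
$$u_m(\mathbf x)=C_m\,\mathrm E\prod_{i=1}^r\xi_{(\nu,m,i)}(x_i)\qquad\text{for every }\nu.\tag{A.11}$$

As colours, take all sets $J$ of indices $\iota$. Their number does not depend on $n$. Given a scheme, define
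$$f(x)=\sum_Jf_J(\omega(x))\prod_{\iota\in J}\kappa\,\xi_\iota(x).$$
The empty colour dominates, so $1/2\le f\le3/2$ for large $n$. The design density will be $f/\int_{\mathcal D_2}f$, which satisfies A1.

Consider an acyclic component with $r\le K$ points and responses in the box $|Y_{i\ell}-|T_{i\ell}|^2|\le\ln n$. Put $\Phi^*=\Phi_0(0)$. On this box, $\Phi_\tau(\theta)/\Phi^*\to1$ uniformly. Each $\theta$-derivative contributes a factor $O(A\ln^2n)=O(\kappa)$, and $\mathcal R_i$ contributes a factor $O(\ln^2n)$. Writing $\Phi_{[\mathbf k]}$ for Taylor coefficients at $\theta=0$, define
$$\Xi_{\mathbf J}(\mathbf x)=\mathrm E\prod_i\prod_{\iota\in J_i}\kappa\,\xi_\iota(x_i),\qquad\langle\Lambda,\Phi\rangle=\sum_{\mathbf J,\,|\mathbf k|\le M}\Lambda(G,\mathbf J,\mathbf k)\,\Xi_{\mathbf J}(\mathbf x)\,\Phi_{[\mathbf k]}.$$
For a scheme with moment array $\Lambda$, Taylor's formula gives
$$\mathrm E\Bigl\{\Phi_\tau(\theta)\prod_if(x_i)\Bigr\}=\langle\Lambda,\Phi_\tau\rangle+O(\kappa^M)\Phi^*.\tag{A.12}$$

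For any $\Lambda\in\mathcal V$, the expression $\langle\Lambda,\mathcal L\Phi_\tau\rangle$ is a finite sum of constants times
$$\Lambda(G,\mathbf J,\mathbf k)\,u_m\,\Xi_{\mathbf J}\,(\Phi_\tau)_{[\mathbf k-\mathbf k_m+\mathbf k_m']},\qquad\mathbf k\ge\mathbf k_m.$$
Such a term is $O(\|\Lambda\|\kappa^M)\Phi^*$ if the Taylor index has degree above $M$, or if all $M$ copy numbers $\nu$ occur in $\mathbf J$. Otherwise, take the first unused $\nu$ and put $J_i'=J_i\cup\{(\nu,m,i)\}$. By (A.11) and independence,
$$u_m\,\Xi_{\mathbf J}=C_m\kappa^{-r}\,\Xi_{\mathbf J'},\qquad C_m\kappa^{-r}=O(\kappa).$$

Collecting these terms defines a linear map $\mathcal A$ on arrays, with output zero on patterns that are not acyclic. It has norm $O(\kappa)$ and does not depend on $\mathbf x$, $\tau$ or the responses. By Lemma A.7,
$$\langle\Lambda,\partial_\tau\Phi_\tau\rangle=\langle\mathcal A\Lambda,\Phi_\tau\rangle+\|\Lambda\|\,O\Bigl(\kappa^M+\Delta\ln^2n\sum_i\zeta_i\Bigr)\Phi^*.\tag{A.13}$$
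The left-hand side and the error bound are unchanged when the points are relabelled. Averaging over relabellings, we may therefore assume that $\mathcal A$ maps $\mathcal V$ into itself. As $\mathbf k_m'\ne0$, the entries of $\mathcal A\Lambda$ with $\mathbf k=0$ vanish.

Put $\Lambda_\tau=\exp(-\tau\mathcal A)\Lambda_0$. Then $\Lambda_1=\Lambda_0+O(\kappa)$, so by Lemma A.8 both arrays come from schemes when $n$ is large. Write $\mathrm E_0$ and $\mathrm E_1$ for the corresponding expectations. The entries with $\mathbf k=0$ agree, which gives
$$\mathrm E_0\prod_if(x_i)=\mathrm E_1\prod_if(x_i).\tag{A.14}$$
By (A.13), the derivative of $\tau\mapsto\langle\Lambda_\tau,\Phi_\tau\rangle$ consists only of the error term. Integrating it and using (A.12), we obtain on the box
$$\Bigl|\mathrm E_1\Bigl\{\Phi_1\prod_if(x_i)\Bigr\}-\mathrm E_0\Bigl\{\Phi_0\prod_if(x_i)\Bigr\}\Bigr|\lesssim\Bigl(n^{-1}+\Delta\ln^2n\sum_i\zeta_i\Bigr)\Phi^*.\tag{A.15}$$

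#### Comparison of the two mixtures

For $\tau=0,1$, let the prior be the law of $(f,\theta)$ under scheme $\tau$, reweighted proportionally to $(\int_{\mathcal D_2}f)^n$, and let the correlation be $\rho_\tau$. Both priors are supported in $\mathcal P$. The mixture density of the sample is proportional to the $\mathrm E_\tau$-expectation of $\prod_{i=1}^nf(x_i)$ times the response densities. Different components involve disjoint sets of cells, so this expectation factorizes over components.

The design laws are mixtures of i.i.d. laws with uniformly bounded densities, so (A.7) and (A.8) apply. By (A.14), the two design densities are proportional on $\mathcal E$. Their total variation distance therefore tends to zero.

Given a design in $\mathcal E$, the responses of different components are independent. The density for one component is $\mathrm E_\tau\{\Phi_\tau\prod_if(x_i)\}$ divided by the common value (A.14), which is at least $2^{-K}$. This density is at least $\Phi^*/2$ on the box and has mass $O(n^{-2})$ outside. By (A.15), the squared Hellinger distance for the component is $O(n^{-2}+\Delta^2\ln^4n\sum_i\zeta_i)$.

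Squared Hellinger distances are subadditive over products. By (A.8) and (A.6), their sum has expectation on $\mathcal E$ at most of order
$$n^{-1}+\Delta^2\ln^4n\cdot n\lambda^{2D}/\kappa\le n^{-1}+\kappa\ln^4n\to0.$$
Hence the total variation distance between the two mixtures tends to zero.

It follows that every estimator has error at least $\Delta/3$ with probability at least $1/2-o(1)$ under one of the mixtures, and so under some member of $\mathcal P$. Choose $\eta$ small, then $K>1/\eta$, and then $l_0$ large. By (A.6), $\Delta/3>n^{-(4s+1)/(2D+2)-\epsilon}$ for large $n$. ∎
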